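\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short cascade proof of the tracking estimate for a perception-feedback quadrotor controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Esp\'indola and Tang for a quadrotor controller driven by vector measurements and a biased gyro. The hypotheses are a bounded reference acceleration and their gain conditions, one of which is imposed along the solution. Three scalar differential inequalities yield an error estimate for all initial conditions, valid as long as the solution exists. It is the practical-stability estimate while the attitude error avoids an arbitrarily small neighborhood of the undesired critical rotations, and an ultimate bound otherwise. For small initial errors and disturbances, the solution is shown to exist for all time and to avoid that neighborhood. Two examples show that the restrictions on existence and on the attitude cannot be dropped, so that for fixed gains the almost global version of the theorem is false.
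\end{abstract}

\section{Introduction}

Quadrotors are underactuated, and their controllers usually have two layers: a position loop selects a thrust vector, and an attitude loop turns the vehicle toward it \citep{hua2009,lee2010}. Stability can be studied with a composite Lyapunov function whose cross terms are dominated through matrix inequalities \citep{lee2010}. Alternatively, the attitude error can be regarded as an input to the position loop, as in the theory of cascades \citep{sontag1989,khalil2002}. For controllers with access to the attitude, \citet{franchi2018} follow this route with a Hurwitz translational block, and \citet{lopez2025} follows it with sliding variables.

Inexpensive sensors provide body-frame directions rather than the attitude. \citet{tayebi2013} use such measurements for attitude stabilization, and \citet{et2022} use them for attitude tracking with a biased gyro. \citet{et2025}, abbreviated ET below, add a position loop. Their Theorem~1 asserts practical stability of the complete error system. Its proof relies on a four-part alignment lemma, three parts of which are imported, on the inverse of a Gram matrix, and on five matrices whose definiteness must be checked. No other proof of that theorem is known to the present author.

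This paper proves the theorem by the cascade route, without using any lemma of ET. There are three simplifications: (1) the position loop is a linear time-invariant system with an input, and its stability reduces to completing one square; (2) everything needed about alignment errors is read from Rodrigues' formula; and (3) the bias, attitude and position errors satisfy a triangular system of scalar inequalities, so no cross terms have to be balanced. The tools are not new. The attitude energy and the decay of the bias error come from \citet{et2022}. Quaternion forms of the alignment formulas appear there and in \citet{tayebi2013} and \citet{berkane2016}. All of these are derived again below.

The theorem of ET does not specify a domain, and its proof ends with a claim of almost global stability. That claim is not proved here, because for fixed gains it is false: the position filter can escape in finite time, and the set on which the Lyapunov bounds hold is not invariant. What is proved is an estimate for arbitrary initial conditions on the interval of existence, together with practical stability for all time when the initial error and the disturbances are small.

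Sections~\ref{sec:pre} and~\ref{sec:prob} describe the model and the problem. Section~\ref{sec:an} treats the two loops and then the overall system. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:con} concludes. Two short computations are placed in the appendices. Equation ($j$) of ET is cited as (ET$j$).

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $u^\wedge w=u\times w$. The inertial axes are $e_x,e_y,e_z$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, the gains, the bounds in Assumptions A3--A4 and the set $\mathcal B$ fixed below, but not on the solution, the time or the disturbances. The relation $X\asymp Y$ means $cY\le X\le CY$.

\subsection{Quadrotor model}
A vehicle of mass $m>0$ and inertia $M=M^T>0$ obeys
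\begin{equation}\label{eq:plant}
\dot x=v,\quad m\dot v=-mge_z+fRe_z+f_d,\quad
\dot R=R\omega^\wedge,\quad M\dot\omega=(M\omega)^\wedge\omega+\tau+\tau_d .
\end{equation}
Here $R\in SO(3)$, and the inputs are the thrust $f$ and the torque $\tau$. The disturbances are piecewise continuous, with $\bar d:=\sup_t(\|f_d\|+\|\tau_d\|)<\infty$.

\subsection{Measurements}
The controller receives $x$, $v$, the gyro output $\omega_g=\omega+b$, and the directions $v_i=R^Tr_i$ of known constant unit vectors $r_1,\dots,r_n$.
\begin{itemize}
\item Assumption A1: Two of the $r_i$ are linearly independent.
\item Assumption A2: The bias $b$ is constant.
\end{itemize}

\section{Control problem statement}\label{sec:prob}

Let $x_d\in\mathcal C^4$ and $\psi_d\in\mathcal C^2$ be the position and yaw references, and put $\tilde x=x-x_d$, $\tilde v=v-\dot x_d$.
\begin{itemize}
\item Assumption A3: $\ddot x_d$ is bounded, and $|e_z^T\ddot x_d|\le\mu_d<g$.
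\end{itemize}
ET list only the vertical bound, but their thrust bound (ET15) requires $\ddot x_d$ to be bounded as well.

A thrust vector $T$ and the heading $c_d=[\cos\psi_d,\sin\psi_d,0]^T$ determine, as in \citet{lee2010},
\begin{equation}\label{eq:Rd}
R_d=[\,c_2\times c_3\ \ c_2\ \ c_3\,],\quad c_3=\frac{T}{\|T\|},\quad
c_2=\frac{T\times c_d}{\|T\times c_d\|},\quad \omega_d^\wedge=R_d^T\dot R_d .
\end{equation}
The thrust is $f=\|T\|$. The attitude error is $\tilde R=RR_d^T$, and its size is
\[
\rho:=\|R-R_d\|=\|\tilde R-I_3\|\le2 .
\]
As in the theorem of ET, the torque uses the exact $\omega_d$ and $\dot\omega_d$. The closed loop defined below is then a differential equation, locally Lipschitz in the state on the open set $T\times c_d\ne0$. The maximal interval of a solution is denoted by $[0,t_*)$.

The goal is the estimate that ET call \emph{practical stability} of an error state $\zeta$: for some $\lambda>0$,
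\begin{equation}\label{eq:ps}
\|\zeta(t)\|\le Ce^{-\lambda(t-t_0)}\|\zeta(t_0)\|+C\bar d,\qquad t\ge t_0 .
\end{equation}
For $\bar d=0$ this is exponential stability.

\section{Tracking controller analysis}\label{sec:an}

\subsection{Position controller}

With $K=(k+k_x)I_3+K_f$, the position law of ET is
\begin{equation}\label{eq:pos}
\begin{aligned}
T&=m(ge_z+\ddot x_d+Ky),\qquad y=\mathrm{Tanh}(e_f),\qquad \eta=\tilde v+k_x\tilde x+y,\\
\dot e_f&=\mathrm{Cosh}^2(e_f)\big(-K_fy+k_x^2(1-\tfrac1m)\tilde x-k\eta\big),\qquad e_f(0)=0 .
\end{aligned}
\end{equation}
Here $\mathrm{Tanh}$ acts componentwise and $\mathrm{Cosh}(e_f)=\mathrm{diag}(\cosh e_{f,j})$. The gains satisfy
\begin{equation}\label{eq:gp}
k>k_x>0,\qquad K_f=K_f^T,\qquad \lambda_{\min}(K_f)>\frac{k_x}{4m^2}.
\end{equation}
Since $\|y\|<\sqrt3$, Assumption A3 gives $f\le C$. Let $\zeta_1=(\eta,\tilde x,y)$.

\begin{proposition}[\textbf{Position subsystem}]\label{prop:pos}
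Under A3 and \eqref{eq:gp}, there is a quadratic form $U\asymp\|\zeta_1\|^2$ such that, along every solution,
\[
\dot U\le-cU+C(\rho^2+\bar d^{\,2}).
\]
\end{proposition}

\begin{proof}
Put $q=k_x(k-k_x)+k_x^2/m>0$. Since $T=fR_de_z$ and $\tanh'=\cosh^{-2}$, equations \eqref{eq:plant} and \eqref{eq:pos} give
\begin{equation}\label{eq:lin}
\dot{\tilde x}=\tilde v,\qquad \dot{\tilde v}=Ky+\Delta,\qquad
\dot y=-(kI_3+K_f)y-k\tilde v-q\tilde x,
\end{equation}
where $m\Delta=f(R-R_d)e_z+f_d$. Thus $\|\Delta\|\le C(\rho+\bar d)$. Let $A$ be the constant matrix of \eqref{eq:lin} in the variable $p=(\tilde x,\tilde v,y)$, which is an invertible linear function of $\zeta_1$.

In an eigenbasis of $K_f$, the matrix $A$ splits into three blocks. The block of an eigenvalue $\kappa$ of $K_f$ has characteristic polynomial
\[
s^3+(k+\kappa)s^2+(k+k_x+\kappa)(ks+q).
\]
By the Routh--Hurwitz criterion, a cubic $s^3+a_2s^2+a_1s+a_0$ with positive coefficients is Hurwitz if $a_2a_1>a_0$. Here this reads $k(k+\kappa)>q$, and \eqref{eq:gp} gives
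\[
k(k+\kappa)-q=k(k-k_x)+k\kappa+k_x^2\Big(1-\frac1m\Big)
>k_x^2\Big(1-\frac1{2m}\Big)^2\ge0 .
\]
Hence $A^TP+PA=-I_9$ has a solution $P=P^T>0$. The form $U=p^TPp$ satisfies
\[
\dot U\le-\|p\|^2+2\|P\|\|p\|\|\Delta\|\le-\tfrac12\|p\|^2+C\|\Delta\|^2 .\qedhere
\]
\end{proof}

\subsection{Attitude controller}

\noindent\textit{Alignment errors.}
For weights $k_i>0$ and $v_{d,i}=R_d^Tr_i$, define
\begin{align*}
\varepsilon&=\sum_ik_i(1-v_i^Tv_{d,i}),& z&=\sum_ik_i\,v_i\times v_{d,i},\\
J&=\sum_ik_i(v_{d,i}^\wedge)^Tv_i^\wedge,& W&=\sum_ik_i(I_3-r_ir_i^T).
\end{align*}
Then $\|J\|\le\sum_ik_i$. Also $W>0$ by A1, because $u^TWu=\sum_ik_i\|u\times r_i\|^2$.

The \emph{undesired critical rotations} are the half-turns about eigenvectors of $W$. Fix an open neighborhood $\mathcal B\subset SO(3)$ of these rotations, as small as desired, whose closure does not contain $I_3$. Let $\chi(t)=1$ if $\tilde R(t)\in\mathcal B$, and $\chi(t)=0$ otherwise. The set $\mathcal B$ replaces the set $\mathcal B_\epsilon$ of ET, which is described there as a union of balls although (ET32) parametrizes arcs.

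\begin{lem}[\textbf{Size of the alignment errors}]\label{lem:al}
Under A1, for every attitude,
\[
\varepsilon\asymp\rho^2,\qquad \|z\|\le C\rho,\qquad \rho\le C\|z\|+2\chi .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:al}.
\end{proof}

\noindent\textit{Torque and bias observer.}
With $\hat\omega=\omega_g-\hat b$ and $\omega_r=\omega_d-\lambda_cz$, the torque of ET is
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau={}&M\big(\dot\omega_d-\lambda_cJ(\hat\omega-\omega_d)-\lambda_cz^\wedge\omega_d\big)-(M\hat\omega)^\wedge\omega_r\\
&-K_c(\hat\omega-\omega_r)-(\alpha_1I_3+\alpha_2J^T)z,
\end{aligned}
\end{equation}
and their observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat b&=\bar b-\sum_ik_i(v_{f,i}^\wedge)^T\Lambda_iv_i,&
\dot{\bar b}&=K_v\hat\omega+\gamma_f\sum_ik_i(\Lambda_iv_i)^\wedge(v_i-v_{f,i}),\\
K_v&=\sum_ik_i(v_{f,i}^\wedge)^T\Lambda_iv_i^\wedge,&
\dot v_{f,i}&=\gamma_f(v_i-v_{f,i}),\qquad v_{f,i}(0)=v_i(0).
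\end{aligned}
\end{equation}
The gains satisfy
\begin{equation}\label{eq:ga}
K_c=K_c^T>0,\quad \Lambda_i=\Lambda_i^T>0,\quad \lambda_c,\gamma_f,\alpha_2>0,\quad
\lambda_a:=\alpha_1-\alpha_2\sum_ik_i>0 .
\end{equation}

\noindent\textit{Error equations.}
Put $\tilde\omega=\omega-\omega_r$, $\tilde b=\hat b-b$ and $G=K_c-\omega_r^\wedge M+\lambda_cMJ$. Differentiation, carried out in Appendix~\ref{app:err}, gives
\begin{align}
\dot\varepsilon&=z^T(\tilde\omega-\lambda_cz),\qquad
\dot z=J(\tilde\omega-\lambda_cz)+z^\wedge\omega_d,\label{eq:ez}\\
M\dot{\tilde\omega}&=(M\omega)^\wedge\tilde\omega-K_c\tilde\omega-(\alpha_1I_3+\alpha_2J^T)z+G\tilde b+\tau_d,\label{eq:ew}\\
\dot{\tilde b}&=-K_v\tilde b.\label{eq:eb}
\end{align}

The remaining hypothesis of ET involves $G$ and the filter error, so it is a condition along the solution. Let $K_o=\sum_ik_i(v_i^\wedge)^T\Lambda_iv_i^\wedge$, and fix positive constants $\epsilon_v,\lambda_o,\mu_G$.
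\begin{itemize}
\item Assumption A4: Along the solution,
\[
\|v_i-v_{f,i}\|\le\epsilon_v,\qquad
\lambda_{\min}(K_o)-\epsilon_v\sum_ik_i\|\Lambda_i\|\ge\lambda_o,\qquad \|G\|\le\mu_G .
\]
\end{itemize}
Their condition (ET47) is A4 with the extra requirement $\|G\|^2<4\lambda_o\lambda_{\min}(K_c)$, which is not needed here.

\begin{proposition}[\textbf{Bias and attitude subsystems}]\label{prop:att}
Under A1, A2, A4 and \eqref{eq:ga}, the energy
\[
E=\tfrac12\tilde\omega^TM\tilde\omega+\alpha_1\varepsilon+\tfrac12\alpha_2\|z\|^2
\]
satisfies $E\asymp\|\tilde\omega\|^2+\rho^2$, and
\[
\frac{d}{dt}\|\tilde b\|^2\le-2\lambda_o\|\tilde b\|^2,\qquad
\dot E\le-cE+C(\|\tilde b\|^2+\bar d^{\,2}+\chi).
\]
\end{proposition}

\begin{proof}
The equivalence follows from Lemma~\ref{lem:al}. The bias inequality follows from \eqref{eq:eb} and A4, since $\|K_v-K_o\|\le\epsilon_v\sum_ik_i\|\Lambda_i\|$. When \eqref{eq:ez} and \eqref{eq:ew} are inserted in $\dot E$, the cross products vanish and the terms mixing $z$ and $\tilde\omega$ cancel. By Young's inequality,
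\begin{align*}
\dot E&=-\tilde\omega^TK_c\tilde\omega-\lambda_cz^T(\alpha_1I_3+\alpha_2J)z+\tilde\omega^T(G\tilde b+\tau_d)\\
&\le-\tfrac12\lambda_{\min}(K_c)\|\tilde\omega\|^2-\lambda_c\lambda_a\|z\|^2+C(\|\tilde b\|^2+\bar d^{\,2}).
\end{align*}
Finally, $\|z\|^2\ge c\rho^2-C\chi$ by Lemma~\ref{lem:al}.
\end{proof}

\subsection{Main result}

Let $\zeta_3=(\eta,\tilde x,y,z,\tilde\omega,\tilde b)\in\mathbb R^{18}$ be the overall error state of ET.

\begin{theorem}[\textbf{Tracking estimate and practical stability}]\label{thm}
Consider the plant \eqref{eq:plant} with the controller \eqref{eq:Rd}, \eqref{eq:pos}, \eqref{eq:tau}, \eqref{eq:obs}, under A1--A3 and the gain conditions \eqref{eq:gp} and \eqref{eq:ga}. There are constants $C,\lambda,\sigma_0>0$ such that every maximal solution satisfying A4 has the following properties.
\begin{enumerate}[(i)]
\item For any initial state, any $\bar d$, and all $0\le t_0\le t<t_*$,
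\begin{equation}\label{eq:main}
\|\zeta_3(t)\|+\rho(t)\le Ce^{-\lambda(t-t_0)}\|\zeta_3(t_0)\|+C\bar d+C\sup_{[t_0,t]}\chi .
\end{equation}
In particular, \eqref{eq:ps} holds for $\zeta_3$ on every interval on which $\tilde R\notin\mathcal B$, and the solutions with $t_*=\infty$ are uniformly ultimately bounded whatever their attitude.
\item If $\tilde R(0)\notin\mathcal B$ and $\|\zeta_3(0)\|+\bar d\le\sigma_0$, then $t_*=\infty$ and $\chi\equiv0$. Thus, for these initial states and disturbances, $\zeta_3=0$ is practically stable, and it is exponentially stable if $\bar d=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $N=\|\zeta_3\|+\rho$ and $D=\bar d+\chi$. Since $\rho^2\le CE$, the two propositions provide $\lambda,C_0>0$ such that
\begin{align*}
\dot U&\le-4\lambda U+C_0(E+D^2),\\
\dot E&\le-4\lambda E+C_0(\|\tilde b\|^2+D^2),\\
\tfrac{d}{dt}\|\tilde b\|^2&\le-4\lambda\|\tilde b\|^2 .
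\end{align*}
Add these with weights $1,a,a^2$, where $a=C_0/(2\lambda)$. The function $V=U+aE+a^2\|\tilde b\|^2$ then obeys $\dot V\le-2\lambda V+CD^2$, so
\[
V(t)\le e^{-2\lambda(t-t_0)}V(t_0)+C\sup_{[t_0,t]}D^2 .
\]
Lemma~\ref{lem:al} gives $V\asymp N^2$ and $N(t_0)\le C\|\zeta_3(t_0)\|+2\chi(t_0)$. Taking square roots proves \eqref{eq:main}.

(ii) Choose $\sigma\in(0,1)$ smaller than the distance from $I_3$ to $\mathcal B$, with $\sigma\|K\|\le(g-\mu_d)/2$. Put $\sigma_0=\sigma/(2C)$, with $C$ from \eqref{eq:main}. Then $N(0)\le\sigma/2$. If $N$ first reached $\sigma$ at a time $t_1$, then $\chi$ would vanish on $[0,t_1]$, and \eqref{eq:main} would give $N(t_1)\le\sigma/2$. Hence $N<\sigma$ and $\chi=0$ on $[0,t_*)$.

It follows that $\|y\|\le\sigma<1$, so $e_f$ is bounded. Since $c_d$ is a horizontal unit vector,
\begin{equation}\label{eq:margin}
\|T\times c_d\|\ge e_z^TT\ge m(g-\mu_d)/2 .
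\end{equation}
By \eqref{eq:Rd} and \eqref{eq:lin}, $\omega_d$ is a continuous function of $(t,\zeta_1)$ for $\|\zeta_1\|\le\sigma$. Also $\|v_{f,i}\|\le1$ by \eqref{eq:obs}. If $t_*$ were finite, then $x,v,\omega,\bar b$ would therefore be bounded too, and the solution would stay in a compact subset of the domain of the closed loop. This contradicts maximality.
\end{proof}

\begin{remark}[Verifying A4 from the gains]\label{rem:A4}
Suppose that $\dddot x_d$ and $\dot\psi_d$ are also bounded. Then, for large $\gamma_f$, part (ii) holds without assuming A4. Indeed, its proof uses A4 only on intervals $[0,t_1]$ on which $N\le\sigma$. There \eqref{eq:lin} and \eqref{eq:margin} bound $\omega_d$, so $\|\omega\|\le\bar\omega$ and $\|G\|\le\mu_G$ with constants independent of $\gamma_f$ and $t_1$. The filter error $\delta_i=v_i-v_{f,i}$ solves $\dot\delta_i=-\gamma_f\delta_i+v_i\times\omega$ with $\delta_i(0)=0$, so $\|\delta_i\|\le\bar\omega/\gamma_f$. Moreover, $K_o\ge\ell R^TWR$ with $\ell=\min_i\lambda_{\min}(\Lambda_i)$. Hence A4 holds on these intervals with $\lambda_o=\ell\lambda_{\min}(W)/2$ as soon as $\gamma_f\ge\bar\omega\sum_ik_i\|\Lambda_i\|/\lambda_o$.
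\end{remark}

\begin{remark}[Comparison with the original proof]
The matrices $Q_1,\dots,Q_5$ of ET and their condition $k_x<g-\mu_d$ play no role above. Two faulty steps are also avoided. First, (ET18) contains $mk\eta$ where the control law gives $k\eta$. With the correct coefficient, a term $(m-1)k\,\eta^Ty$ remains in the derivative of their translational Lyapunov function. Proposition~\ref{prop:pos} shows that their gain conditions suffice nonetheless. Second, their Lemma~1(iv) inverts $\sum_ik_ir_ir_i^T$, which is singular for $n=2$. Lemma~\ref{lem:al} needs only $W>0$.
\end{remark}

\section{Examples}\label{sec:ex}

The two scenarios below are not used in the proof. They show that neither the restriction $t<t_*$ nor the last term of \eqref{eq:main} can be removed, even under (ET47). In both, $x_d$ is constant, $\psi_d=0$, $\tau_d=0$ and $\tilde b(0)=0$, so that $\tilde b\equiv0$. The gains satisfy \eqref{eq:gp} and \eqref{eq:ga}, with $K_f$ diagonal and $\|K\|<g$. In particular, the thrust margin required for (ET15) holds.

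\subsection{Scenario 1. Large velocity or large disturbance}

Let $R(0)=I_3$, $\omega(0)=0$, $\tilde x(0)=0$, $\tilde v(0)=L_1e_z$ and $f_d=mL_2e_z$, with $L_1,L_2\ge0$. The motion is vertical, with $R\equiv R_d\equiv I_3$, $v_{f,i}\equiv v_i$ and $G=K_c+\lambda_cMW$. Thus (ET47) holds for sufficiently large $\Lambda_i$, chosen independently of $L_1,L_2$.

Suppose that $t_*>1$. On $[0,1]$, equation \eqref{eq:lin} and $|e_z^Ty|<1$ give
\[
e_z^T\tilde v\ge L_1+L_2t-g,\qquad e_z^T\tilde x\ge-g .
\]
Integrating the equation for $y$ yields
\[
-1<e_z^Ty(1)\le(1+k+q)g-k(L_1+L_2/2),
\]
which is false when $L_1$ or $L_2$ is large. The filter state $e_f$ therefore escapes by time $1$. This happens for a large initial velocity without disturbances, and for a large constant force with zero initial error. The attitude error vanishes throughout, so shrinking $\mathcal B$ does not help.

\subsection{Scenario 2. Approach to a half-turn}

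Let $f_d=0$, $(r_1,r_2,r_3)=(e_x,e_y,e_z)$ and $K_c=k_cI_3$, with $M$ diagonal. Consider motions with $\zeta_1=0$, $R=\exp(\vartheta e_z^\wedge)$ and $\tilde\omega=\nu e_z$. Put $w=k_1+k_2$. Then $R_d=I_3$, $z=w\sin\vartheta\,e_z$ and $J^Te_z=w\cos\vartheta\,e_z$. These motions form an invariant family, governed by
\begin{equation}\label{eq:pend}
\dot\vartheta=\nu-\lambda_cw\sin\vartheta,\qquad
M_{33}\dot\nu=-k_c\nu-w(\alpha_1+\alpha_2w\cos\vartheta)\sin\vartheta .
\end{equation}
The observer gains do not appear in \eqref{eq:pend}, and $\dot E\le0$. For initial data in a bounded set, $\omega$ and $G$ are therefore bounded independently of those gains. As in Remark~\ref{rem:A4}, (ET47) holds once first $\Lambda_i$ and then $\gamma_f$ are taken large.

The Jacobian of \eqref{eq:pend} at $(\pi,0)$ has determinant $-w(\lambda_ck_c+\alpha_1-\alpha_2w)/M_{33}<0$, so this point is a saddle. Since $\dot\vartheta=\nu$ on the line $\vartheta=\pi$, its stable curve contains a point $S$ with $0<|\vartheta-\pi|<\pi$. Take $\mathcal B$ so small that the attitude at $S$ lies outside its closure.

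Suppose that \eqref{eq:ps} held for $\zeta_3$ from all initial points in a small disc around $S$. Since $|\dot\vartheta|\le(1+\lambda_c)\|\zeta_3\|$, the angle $\vartheta(t)$ would converge uniformly on the disc, and $\nu$ and $\sin\vartheta$ would tend to zero. The limiting angle would be continuous in the initial point, take values in $\pi\mathbb Z$, and equal $\pi$ at $S$. The whole disc would then converge to the saddle, which is impossible. Hence starting outside $\mathcal B$ does not suffice for \eqref{eq:ps}, even for solutions that exist for all time.

\section{Conclusion}\label{sec:con}

Under A1--A4 and the original gain conditions, the tracking estimate of Esp\'indola and Tang follows from one cubic, one rotation formula and one energy identity. It holds as long as the solution exists and the attitude error stays outside a neighborhood of the undesired critical rotations. Both requirements are met for all time when the initial error and the disturbances are small, and either can fail otherwise. How far the domain of part (ii) can be enlarged by retuning the gains is not addressed here.

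\appendix

\section{Proof of Lemma~\ref{lem:al}}\label{app:al}

Let $\tilde R$ be the rotation by $\theta\in[0,\pi]$ about a unit vector $u$, so that $\rho=2\sin(\theta/2)$. One has $R_dv_{d,i}=r_i$ and, by Rodrigues' formula,
\[
R_dv_i=\tilde R^Tr_i=r_i-\sin\theta\;u\times r_i+(1-\cos\theta)\big((u^Tr_i)u-r_i\big).
\]
With $\Pi_i=I_3-r_ir_i^T$, taking the inner and cross products with $r_i$ gives
\[
1-v_i^Tv_{d,i}=(1-\cos\theta)\,u^T\Pi_iu,\qquad
R_d(v_i\times v_{d,i})=\sin\theta\;\Pi_iu-(1-\cos\theta)\,u\times\Pi_iu .
\]
Summing with the weights $k_i$,
\[
\varepsilon=\tfrac12\rho^2\,u^TWu,\qquad R_dz=\rho\,h(\theta,u),\qquad
h(\theta,u):=\cos\tfrac\theta2\;Wu-\sin\tfrac\theta2\;u\times Wu .
\]
This proves the first two claims. The two terms of $h$ are orthogonal and $Wu\ne0$, so $h=0$ only if $\theta=\pi$ and $u$ is an eigenvector of $W$. Hence $\|h\|$ has a positive minimum on the compact set of pairs $(\theta,u)$ whose rotation lies outside $\mathcal B$. This gives $\rho\le C\|z\|$ outside $\mathcal B$. Inside $\mathcal B$, $\rho\le2=2\chi$. \qed

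\section{Derivation of the error equations}\label{app:err}

From $\dot v_i=v_i\times\omega$, $\dot v_{d,i}=v_{d,i}\times\omega_d$ and the Jacobi identity,
\begin{align*}
\tfrac{d}{dt}(v_i^Tv_{d,i})&=-(v_i\times v_{d,i})^T(\omega-\omega_d),\\
\tfrac{d}{dt}(v_i\times v_{d,i})&=(v_{d,i}^\wedge)^Tv_i^\wedge(\omega-\omega_d)+(v_i\times v_{d,i})\times\omega_d .
\end{align*}
Summing and using $\omega-\omega_d=\tilde\omega-\lambda_cz$ gives \eqref{eq:ez}.

Since $\hat\omega=\omega-\tilde b$, the first term of \eqref{eq:tau} equals $M\dot\omega_r+\lambda_cMJ\tilde b$. Therefore
\[
\tau=M\dot\omega_r-(M\omega)^\wedge\omega_r-K_c\tilde\omega-(\alpha_1I_3+\alpha_2J^T)z+G\tilde b,
\]
and substitution in \eqref{eq:plant} gives \eqref{eq:ew}.

Finally, the derivative of $\sum_ik_i(v_{f,i}^\wedge)^T\Lambda_iv_i$ is $K_v\omega+\sum_ik_i(\Lambda_iv_i)^\wedge\dot v_{f,i}$. Subtracting it from $\dot{\bar b}$ leaves $\dot{\hat b}=K_v(\hat\omega-\omega)$, which is \eqref{eq:eb} by A2.

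\end{document}
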